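# Deep Tanh Networks Drive Data to the Kaplan–Yorke Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that the intrinsic dimension of data changes as it passes through a neural network. Yet a square tanh layer is almost surely a diffeomorphism onto its image, so in such networks any change is an effect of finite resolution. We determine this effect for Gaussian initialization at every fixed width, to leading order as the resolution $\varepsilon$ tends to zero. Away from the edge of chaos, our formula holds uniformly in depth. Within $O(\log(1/\varepsilon))$ layers, inputs of every positive dimension are driven up or down to one value, the Kaplan–Yorke dimension of the network. We also determine the mutual information between input and output when every layer is noisy, including the depth at which it vanishes to leading order. For wide networks, we compute the Lyapunov spectrum behind these formulas explicitly.

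## 1 Introduction

How many dimensions does a hidden layer use, and how much does it remember about the input? Both quantities are routinely measured, the first with nearest-neighbor statistics [1] and the second by binning activations or adding noise [13, 24, 26]. Their theory is much less developed. To our knowledge, even for a randomly initialized tanh network, neither is known as a function of depth at finite width.

Dynamical systems offer a candidate for the infinite-depth answer. Kaplan and Yorke [16] conjectured that the dimension of a typical attractor is the largest $s$ for which $s$-dimensional volumes do not shrink. Their formula is used to assign dimensions to random neural networks [6, 8]. It says nothing about finite depth, the input data, or noise.

This paper proves three results about Gaussian tanh networks.

1. We find the dimension, at resolution $\varepsilon$, of the image of a $k$-dimensional input after $L$ layers (Theorem 3.1). In particular, we prove the Kaplan–Yorke formula for these networks away from the edge of chaos (Corollary 5.2).
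2. We find the mutual information between the input and layer $L$ when each layer adds noise of size $\varepsilon$ (Theorem 4.1).
3. We compute the Lyapunov spectrum as the width grows. In the chaotic phase, deep representations occupy an explicit positive fraction of the available dimensions (Theorem 4.2).

The closest earlier theorem is that of Ledrappier and Young [19], who proved the Kaplan–Yorke formula for the stationary sample measures of sufficiently random diffeomorphisms of a compact manifold. Our results go beyond it in three ways. First, we let depth and resolution vary together, which reveals the whole passage from the input dimension to the limit. Second, our inputs may be singular, such as a curve, rather than stationary. Finally, we treat noise inside the network. Our proof is also different: it uses no invariant manifolds and does not need the layers to be surjective.

## 2 Related Work

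Prior work falls into three groups. The first measures or computes information in neural networks. Shwartz-Ziv and Tishby [26] reported compression in binned tanh networks, Saxe et al. [24] traced it to saturation, and Goldfeld et al. [13] studied it in networks with noise in every layer. For random weights, Gabrié et al. [12] gave a replica formula for the mutual information, and Chen and Xia [5] established the limit for any fixed number of layers. These formulas take the width to infinity at fixed depth, with i.i.d. input coordinates. We fix the width and allow arbitrary depth and inputs on manifolds, at the price of taking the noise small.

The second group studies Jacobians. Poole et al. [22] and Schoenholz et al. [25] identified the ordered and chaotic phases at infinite width. Hanin, Jeong and Rolnick [14] bounded length and volume distortion in finite ReLU networks by using Gaussian rotation invariance to split it into one-layer factors. We use this technique, which for matrix products goes back to Newman [21], in Appendix C. Li [20] studied Lyapunov exponents of deep Gaussian tanh networks numerically and noted the difficulty of analyzing the full spectrum. For recurrent networks, the spectrum has been computed numerically [8] and by cavity and mean-field methods [6, 27]. Our limiting spectrum is the one that Kargin's formula for free operators [17] predicts.

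The third group is dimension theory. Our lower bound uses Falconer's singular value function and integral estimate [9]; see [15] for their use with randomly perturbed affine maps. Negative powers of the distance between two trajectories are a standard tool for random flows [2, 7]. Our upper bound adapts the covering arguments of Ruelle [23] and Ledrappier [18].

## 3 Dimension of Representations

### 3.1 Motivation

A smooth injective map sends a curve to a curve. A deep network can nevertheless stretch and fold that curve until, at any practical precision, it fills a set of much higher dimension. It can also flatten a solid cube until some directions cannot be seen. Estimators of intrinsic dimension and binned estimators of information both work at a finite scale, so the scale must be part of the question.

### 3.2 Definitions

Fix a width $n$ and constants $\sigma_w,\sigma_b>0$. The layers are
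$$F_\ell(x)=\tanh(W_\ell x+b_\ell),$$
where $W_\ell\in\mathbb R^{n\times n}$ has $N(0,\sigma_w^2/n)$ entries, $b_\ell$ has $N(0,\sigma_b^2)$ entries, and all of these *parameters* are independent. An independent input $x_0\sim\mu$ evolves by
$$x_\ell=F_\ell(x_{\ell-1})+\nu Z_\ell ,$$
where the $Z_\ell$ are independent and uniform on $[-1,1]^n$. The network is *noiseless* if $\nu=0$. Write $\mu_L$ for the law of $x_L$ given the parameters.

Let $Q(x,t)=\{x':\|x'-x\|_\infty\le t\}$. A *$t$-cell* is a half-open cube of the grid $t\mathbb Z^n$, and $H_t(\mu_L)$ is the Shannon entropy of the $t$-cell containing $x_L$, given the parameters. The *dimension at resolution $\varepsilon$* is
$$\dim_\varepsilon=\frac{\log\mu_L(Q(x_L,\varepsilon))}{\log\varepsilon}.$$
Throughout, $r=\log(1/\varepsilon)$.

For an integer $0\le k\le n$, a probability measure $\mu$ on $[-1,1]^n$ is *$k$-regular* with constant $A_0\ge1$ if, for all $x$ and $0<t\le1$,
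$$\mu(Q(x,t))\le A_0t^k\quad\text{and}\quad \operatorname{supp}\mu\text{ meets at most }A_0t^{-k}\ t\text{-cells}.$$
Any bounded density on a compact smooth $k$-dimensional submanifold qualifies. Point masses are $0$-regular with $A_0=1$.

Let $J_m(x)$ be the Jacobian of $F_m\circ\dots\circ F_1$, and let $a_1\ge\dots\ge a_n$ denote singular values. The *Lyapunov exponents* $\lambda_i=\lim_m m^{-1}\log a_i(J_m(x))$ are finite, deterministic and independent of $x$ (Lemma A.1). Let $\Lambda$ be the concave function on $[0,n]$ that linearly interpolates $\Lambda(j)=\lambda_1+\dots+\lambda_j$. The *Kaplan–Yorke dimension* is
$$D=\max\{s\in[0,n]:\Lambda(s)\ge0\}.$$
The network is *chaotic* if $\lambda_1>0$ and *ordered* if $\lambda_1<0$. In the ordered case $D=0$.

### 3.3 Results

Define
$$S_k(\tau)=\sum_{i=1}^k(1+\tau\lambda_i)_+,\qquad B(\tau)=\min_{0\le\theta\le\tau}S_n(\theta),\qquad d_k(\tau)=\min\{S_k(\tau),B(\tau)\}.$$

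**Theorem 3.1 (Dimension, informal).** *In a noiseless chaotic or ordered network with a $k$-dimensional input,*
$$\dim_\varepsilon\approx d_k\!\left(\frac{L}{\log(1/\varepsilon)}\right),$$
*with an error that vanishes as $\varepsilon\to0$, uniformly in $L$. The function $d_k$ moves monotonically from $k$ to $D$, and reaches $D$ at a finite argument.*

Theorem 5.1 is the precise version. For example, a curve in a chaotic network has dimension $\min\{1+\lambda_1L/r,\,D\}$.

### 3.4 Intuitive explanation

The following picture is only a heuristic. After $L$ layers, a $k$-dimensional input has sides of lengths $e^{\lambda_1L},\dots,e^{\lambda_kL}$. Covering it takes $\prod_{i\le k}\max\{1,e^{\lambda_iL}/\varepsilon\}=\varepsilon^{-S_k(L/r)}$ cells.

There is also a second way to cover it. Whatever the early layers did, the data lies in the cube $[-1,1]^n$ at layer $L-\theta r$. The image of that entire cube under the last $\theta r$ layers needs only $\varepsilon^{-S_n(\theta)}$ cells. The theorem says that the best of these covers is optimal: the folded sheets of data overlap no more than they must.

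## 4 Further Results

### 4.1 Noisy layers

Now let $\nu=\varepsilon$, a simple model of rounding error. Put $\kappa=\sum_i(\lambda_i)_+$.

**Theorem 4.1 (Information, informal).** *For an input with a bounded density,*
$$I(x_0;x_L)=\Big[\min_{0\le t\le L}\sum_{i=1}^n(r+t\lambda_i)_+-\kappa L\Big]_++o(r).$$
*For inputs of any positive dimension, the leading term vanishes exactly from depth $rD/\kappa$ in the chaotic phase, and from depth $r/|\lambda_1|$ in the ordered phase.*

See Theorem 5.3. Linearization predicts that the noise becomes macroscopic at depth $r/\lambda_1$. Information can last longer, because the noise creates entropy at rate $\kappa$ and must fill a set of entropy $Dr$. This parallels the entropic mixing time of random Markov chains [3].

### 4.2 Wide networks

Let $g\sim N(0,1)$, and let $q_*$ be the unique solution of $q=\sigma_w^2\mathbb E\tanh^2(\sqrt q\,g)+\sigma_b^2$. Set
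$$\xi=\operatorname{sech}^4(\sqrt{q_*}\,g),\qquad \chi=\sigma_w^2\,\mathbb E\xi .$$
The mean-field chaotic phase is $\chi>1$ [22].

**Theorem 4.2 (Spectrum, informal).** *For large $n$, the points $(i/n,\lambda_i)$ follow the curve*
$$\Big(\mathbb E\frac{y\xi}{1+y\xi},\ \ \frac12\log\mathbb E\frac{\sigma_w^2\xi}{1+y\xi}\Big),\qquad y>0 .$$
*If $\chi>1$, then $D/n$ tends to an explicit number strictly between $0$ and $1$.*

See Theorem 5.4.

## 5 Formal Statements

### 5.1 Fixed width

Here $n,\sigma_w,\sigma_b,A_0$ and $k\ge1$ are fixed, and suprema over $\mu$ range over $k$-regular measures with constant $A_0$. Expectations include the parameters, the input and the noise.

**Theorem 5.1.** *Let $\nu=0$ and $\lambda_1\ne0$. Then*
$$\lim_{\varepsilon\to0}\ \sup_{L\ge0}\ \sup_\mu\ \mathbb E\big|\dim_\varepsilon-d_k(L/r)\big|=0 .$$
*The same holds with $H_\varepsilon(\mu_L)/r$ in place of $\dim_\varepsilon$. If $\lambda_1=0$, both statements hold with $L$ restricted to $L\le\tau_0r$, for any fixed $\tau_0$.*

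The entropy $H_\varepsilon(\mu_L)$ is the mutual information between the input and the binned layer, the quantity estimated in [24, 26].

To describe infinite depth, let $\pi$ be the stationary law of the noiseless chain $(x_\ell)$, averaged over parameters (Appendix A.1). As in [10], the measures $(F_1\circ\dots\circ F_L)_*\pi$ form a martingale. They therefore converge weakly, almost surely, to a random measure $\mu_\infty$.

**Corollary 5.2.** *If $\lambda_1\neq0$, then almost surely, for $\mu_\infty$-almost every $x$,*
$$\liminf_{\varepsilon\to0}\frac{\log\mu_\infty(Q(x,\varepsilon))}{\log\varepsilon}=D .$$
*Thus $\mu_\infty$ has Hausdorff dimension $D$.*

For noisy networks, define for $0\le k\le n$
$$\tilde S_k(\tau)=\sum_{i=1}^n(\mathbf 1_{i\le k}+\tau\lambda_i)_+,\qquad \tilde d_k=\min\{\tilde S_k,B\}.$$

**Theorem 5.3.** *Let $\nu=\varepsilon$ and $\lambda_1\ne0$. Let $I_L$ be the mutual information between $x_0$ and $x_L$ for given parameters. Then*
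$$\lim_{\varepsilon\to0}\ \sup_{L\ge1}\ \sup_\mu\ \mathbb E\Big|\frac{I_L}{r}-(\tilde d_k-\tilde d_0)(L/r)\Big|=0 .$$
*Moreover, $(\tilde d_k-\tilde d_0)(\tau)>0$ exactly when $\tau<D/\kappa$ if $\lambda_1>0$, and exactly when $\tau<1/|\lambda_1|$ if $\lambda_1<0$.*

We record two facts about these formulas. First, they have the dual forms
$$
\begin{aligned}
S_k(\tau)&=\max_{0\le s\le k}\,[s+\tau\Lambda(s)],\\
\tilde S_k(\tau)&=\max_{0\le s\le n}\,[\min\{s,k\}+\tau\Lambda(s)],\\
B(\tau)&=\max_{0\le s\le n}\,[s+\tau\min\{0,\Lambda(s)\}].
\end{aligned}\tag{5.1}
$$
The first two hold because the exponents are ordered. The third is the minimax theorem applied to $s+\theta\Lambda(s)$. It shows that $B(\tau)\downarrow D$. Since $S_n$ is convex and piecewise linear, it attains its minimum $D$ at some finite $\theta_*\ge0$.

Second, $d_k$ is monotone. If $k\le D$, then $\Lambda\ge0$ on $[0,k]$, so $S_k$ is nondecreasing. As $S_k(\theta_*)\le D$, we get $d_k=\min\{S_k,D\}$. If $k\ge D$, then $S_k\ge D$ with equality at $\theta_*$. In that case $d_k(\tau)=S_k(\min\{\tau,\theta_*\})$, which is nonincreasing by convexity.

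### 5.2 Large width

For $\alpha\in(0,1)$, let $y=y(\alpha)>0$ solve $\alpha=\mathbb E[y\xi/(1+y\xi)]$, and put
$$\Psi(\alpha)=\frac12\Big[\mathbb E\log(1+y\xi)+\alpha\log\frac{\sigma_w^2\alpha}{y}-\alpha\Big].$$

**Theorem 5.4.** *Fix $\sigma_w,\sigma_b>0$ and let $n\to\infty$. For every $\alpha\in(0,1)$,*
$$\frac{\Lambda(\alpha n)}n\to\Psi(\alpha),\qquad \lambda_{\lceil\alpha n\rceil}\to\Psi'(\alpha)=\frac12\log\frac{\sigma_w^2\alpha}{y(\alpha)} .$$
*If $\chi\le1$, then $D/n\to0$. If $\chi>1$, then $\Psi$ has a unique zero $\alpha_*\in(0,1)$, the network is chaotic for large $n$, and*
$$D/n\to\alpha_*,\qquad \kappa/n\to\max\Psi .$$

For $\chi>1$, concavity gives $\alpha_*/\max\Psi>1/\Psi'(0+)=2/\log\chi$. Information therefore outlives the mean-field decorrelation depth $2r/\log\chi$.

Near the edge of chaos the ratio of these depths is explicit. Expanding in $y$ gives $\Psi'(\alpha)=\frac12\log\chi-c\alpha+O(\alpha^2)$, where $c=\mathbb E\xi^2/(2(\mathbb E\xi)^2)$. As $\sigma_w$ approaches a critical value from the chaotic side, with $\sigma_b$ fixed, we obtain $\alpha_*\sim(\log\chi)/c$ and $\max\Psi\sim(\log\chi)^2/(8c)$. The ratio tends to $4$.

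## 6 Proof Sketch

The upper bound encodes a trajectory in blocks of $m$ layers. The cell size changes geometrically from block to block, so the network only ever has to be linearized over one block.

For the lower bound, define the $s$-volume distortion of a matrix by
$$\operatorname{vol}_s(A)=a_1\cdots a_j\,a_{j+1}^{\,s-j},\qquad j=\lfloor s\rfloor<n .$$
The first Gaussian matrix of a block randomizes the direction between two nearby inputs. For noninteger $s$, this yields
$$\mathbb E\big[\operatorname{vol}_s(J_m(x_0))\,|x_m-x_m'|^{-s}\big]\le C_0\,|x_0-x_0'|^{-s},$$
with $C_0$ *independent of $m$*. The volume factor does not involve $x_0'$, so we can integrate over $x_0'$. The local estimate then becomes a recursion for the global potential $\int|x_\ell-x'|^{-s}d\mu_\ell(x')$. Taking a small fractional moment lets us replace the volume factor by its typical value $e^{m\Lambda(s)}$.

A small potential means that little mass lies near $x_L$. Pairs of trajectories that have always been close produce the term $S_k$. Pairs that have been far apart at some point produce the term $B$.

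## 7 Conclusion

The Lyapunov spectrum determines, to leading order, both the dimension of a representation and its information about the input in a Gaussian tanh network.

Several limitations remain. Our errors are $o(r)$ at fixed width and are not claimed to be uniform in $n$, so Theorem 5.4 describes the limit $\varepsilon\to0$ followed by $n\to\infty$. We need a positive bias variance. At $\lambda_1=0$, we do not treat depths much larger than $r$. Finally, the proof uses independence between layers, and so does not cover trained or recurrent networks.

## A Proof of Theorems 5.1 and 5.3

We take $\nu\le1$, so every trajectory stays in $K=[-2,2]^n$. Constants may depend on $n,\sigma_w,\sigma_b,A_0$ and on auxiliary parameters once they are fixed. They never depend on $L$, $\varepsilon$ or the choice of $\mu$.

### A.1 Lyapunov exponents

Since $e^{-2|t|}\le\tanh'(t)\le1$, all tangent and secant slopes of the activation in layer $\ell$, for inputs in $K$, lie in $[\gamma_\ell,1]$, where
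$$\gamma_\ell=\exp(-4\sqrt n\,\|W_\ell\|-2|b_\ell|).$$
All moments of $1/\gamma_\ell$ are finite. Also $\|W_\ell^{-1}\|\le\|W_\ell\|^{n-1}/|\det W_\ell|$ has a finite moment of some positive order, because $|\det W_\ell|$ is a scaled product of independent chi variables. Hence the i.i.d. variables
$$Y_\ell=\log^+\|W_\ell\|+\log^+\|W_\ell^{-1}\|+\log(1/\gamma_\ell)$$
have a finite exponential moment, and
$$\sup_{x\in K}|\log a_i(J_m(x))|\le Y_1+\dots+Y_m. \tag{A.1}$$

Given $x\in K$, the preactivation $W_1x+b_1$ has law $N(0,qI)$, with
$$q=\sigma_b^2+\sigma_w^2|x|^2/n\in[\sigma_b^2,\ \sigma_b^2+4\sigma_w^2].$$
Its density is bounded below by a multiple of the Gaussian density of smallest variance in this range, and above by a multiple of the one of largest variance. By Doeblin's condition, the noiseless chain has a unique stationary law $\pi$. This law has a bounded density that is positive on $(-1,1)^n$.

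**Lemma A.1.** *There are finite constants $\lambda_1\ge\dots\ge\lambda_n$ such that*
$$\omega_m(x):=\sum_i\mathbb E\big|m^{-1}\log a_i(J_m(x))-\lambda_i\big|$$
*satisfies $\bar\omega_m:=\sup_{x\in K}\omega_m(x)\to0$.*

*Proof.* For $x_0\sim\pi$, the chain $(x_{\ell-1},W_\ell,b_\ell)$ is stationary with a unique invariant law, and hence ergodic. For a stationary ergodic matrix sequence with integrable $\log^+$ norm, the Furstenberg–Kesten theorem [11] says that $m^{-1}$ times the log norm of the $m$-fold product converges almost surely to a constant. Apply it to each exterior power. By (A.1), the limits are finite and the convergence holds in $L^1$. This defines the $\lambda_i$ and gives $\int\omega_m\,d\pi\to0$.

The functions $\omega_m$ are uniformly bounded, and the law of $F_1(x)$ is dominated, uniformly in $x\in K$, by one finite measure that is absolutely continuous with respect to $\pi$. Therefore $\sup_x\mathbb E\,\omega_{m-1}(F_1(x))\to0$. Removing the first layer changes each log singular value by at most $Y_1$, so
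$$m\,\omega_m(x)\le(m-1)\,\mathbb E\,\omega_{m-1}(F_1(x))+C.\qquad\square$$

### A.2 Two trajectories

The first lemma is a Gaussian version of Falconer's estimate [9].

**Lemma A.2.** *Let $s\in(0,n)$ be a noninteger, $A$ an invertible matrix, $v\in\mathbb R^n$, and $G\sim N(0,I_n)$. Then $\mathbb E|AG+v|^{-s}\le C_s/\operatorname{vol}_s(A)$.*

*Proof.* In singular vector coordinates, $\mathbb P(|AG+v|\le t)\le\prod_i\min\{1,t/a_i\}$. With $j=\lfloor s\rfloor$, the expectation is at most
$$s\int_0^{a_{j+1}}\frac{t^{j-s}\,dt}{a_1\cdots a_{j+1}}+s\int_{a_{j+1}}^\infty\frac{t^{j-s-1}\,dt}{a_1\cdots a_j}=\Big(\frac s{j+1-s}+\frac s{s-j}\Big)\frac1{\operatorname{vol}_s(A)}.\qquad\square$$

Run two trajectories from $x,x'\in K$, with the same parameters and independent noises $Z_\ell,Z_\ell'$. Put
$$\rho_\ell=\nu+|x_\ell-x_\ell'|,\qquad w=\operatorname{vol}_s(J_m(x)),$$
and assume $\rho_0>0$.

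**Lemma A.3.** *Let $s\in(0,n)$ be a noninteger. There is $C_0\ge1$ such that, for every $m$, there are $C_1,\eta>0$ with the following properties, uniformly in $x,x'$ and $\nu\in[0,1]$.*

*(a) $\mathbb E[w\rho_m^{-s}]\le C_1\rho_0^{-s}$, and $\mathbb E\rho_\ell^{-s}\le C_1\rho_0^{-s}$ for $\ell\le m$.*

*(b) If $\rho_0\le\eta$, then $\mathbb E[w\rho_m^{-s}]\le C_0\rho_0^{-s}$.*

*Proof.* (a) Let $u_\ell$ be the direction of $x_{\ell-1}-x_{\ell-1}'$, or a fixed unit vector if this difference is zero. Since $|Z_\ell-Z_\ell'|\le2\sqrt n$,
$$(1+2\sqrt n)\rho_\ell\ge\nu+|F_\ell(x_{\ell-1})-F_\ell(x'_{\ell-1})|\ge\min\{1,\gamma_\ell|W_\ell u_\ell|\}\,\rho_{\ell-1}.$$
Given the past, $W_\ell u_\ell\sim N(0,\sigma_w^2I/n)$, and its norm has finite negative moments of all orders below $n$. Choose $\zeta>1$ with $\zeta s<n$. Hölder's inequality gives
$$\mathbb E\big[(1+\|W_\ell\|)^{\zeta s}(\rho_{\ell-1}/\rho_\ell)^{\zeta s}\,\big|\,\text{past}\big]\le C .$$
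As $w\le\prod_\ell\|W_\ell\|^s$, iterated conditioning bounds $w(\rho_0/\rho_m)^s$ and $(\rho_0/\rho_\ell)^s$ in $L^\zeta$. This proves (a), and also uniform integrability.

(b) It suffices to bound the limit superior of $\mathbb E[w(\rho_0/\rho_m)^s]$, along any sequence of triples $(x,x',\nu)$ with $\rho_0\to0$, by a constant independent of $m$. Pass to a subsequence on which
$$x\to\bar x,\qquad (x-x')/\rho_0\to u,\qquad \nu/\rho_0\to c,\qquad |u|+c=1 .$$
Let $J=J_m(\bar x)$. Let $J_{m,\ell}$ be the Jacobian of layers $\ell+1,\dots,m$ along the noiseless trajectory of $\bar x$, with $J_{m,m}=I$. The output is a smooth function of the input and the added noise vectors, so
$$\frac{x_m-x_m'}{\rho_0}\to v:=Ju+c\sum_{\ell=1}^mJ_{m,\ell}(Z_\ell-Z_\ell').$$
By uniform integrability, the limit of the expectations is at most $\mathbb E[\operatorname{vol}_s(J)|v|^{-s}]$.

Suppose $c\ge1/2$. We have $\operatorname{vol}_s(J)\le\|W_1\|^s\operatorname{vol}_s(J_{m,1})$. The density of $Z_1$ is at most a constant times the standard Gaussian density. Integrating over $Z_1$ with Lemma A.2 gives the bound $C\,\mathbb E\|W_1\|^s$.

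Suppose instead $|u|\ge1/2$. Put $z=W_1\bar x+b_1$ and $A=J_{m,1}\operatorname{diag}(\tanh'z)$. Then $J=AW_1$ and $\operatorname{vol}_s(J)\le\|W_1\|^s\operatorname{vol}_s(A)$. The matrices $A$ and $J_{m,\ell}$ depend only on $z$ and the later parameters. The joint density of $(W_1,z)$ is a fixed constant times
$$\exp\Big(-\frac{n\|W_1\|_F^2}{2\sigma_w^2}-\frac{|z-W_1\bar x|^2}{2\sigma_b^2}\Big).$$
Since $|z|^2\le2|z-W_1\bar x|^2+8n\|W_1\|_F^2$, this density multiplied by $\|W_1\|^s$ is at most $C\exp(-c'\|W_1\|_F^2-c'|z|^2)$ for some $c'>0$. Under this product Gaussian, $W_1u$ is isotropic, independent of $z$, and has variance bounded below. Lemma A.2 again gives a constant.

Neither constant depends on $m$. $\square$

### A.3 The mass of a small cube

Put $M=\mu_L(Q(x_L,2\varepsilon))$.

**Proposition A.4.** *Let $s,s'\in(0,n)$ be nonintegers and $\delta>0$. Let $\mu$ be $k$-regular, and assume either that $\nu=\varepsilon$, or that $\nu=0$ and $s<k$. There are $p\in(0,1)$ and $C$ such that, for all $L$ and $\varepsilon<1$,*
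$$\mathbb EM^p\le Ce^{-p[\min\{s,k\}r+L(\Lambda(s)-\delta)]}+Ce^{-p[s'r+L\min\{0,\Lambda(s')-2\delta\}]}.$$

*Proof.* Take constants in Lemma A.3 that work for both $s$ and $s'$. Choose $m$ with $\bar\omega_m+m^{-1}\log C_0\le\delta/2$.

We have $\mathbb E\log w\ge m(\Lambda(s)-\bar\omega_m)$. By (A.1), for small $p'>0$ and uniformly in $x\in K$,
$$\mathbb Ew^{-p'}\le1-p'\,\mathbb E\log w+Cp'^2 .$$
Taking $p'=p/(1-p)$ with $p$ small enough therefore gives
$$C_0^p\big(\mathbb Ew^{-p/(1-p)}\big)^{1-p}\le e^{-pm(\Lambda(s)-\delta)}, \tag{A.2}$$
and likewise for $s'$.

Let $(x_\ell')$ be a second trajectory, with an independent input from $\mu$ and independent noise. Write $\mathbb E'$ for integration over that input and noise. If $\nu=0$, then $\rho_\ell>0$ almost surely, because $\mu$ has no atoms and the layers are injective. Let $N_j$ be the event that $\rho_{im}\le\eta$ for all $0\le i<j$, and define
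$$U_j=\mathbb E'[\rho_{jm}^{-s}\mathbf 1_{N_j}],\qquad V_j=\mathbb E'[\rho_{jm}^{-s'}\mathbf 1_{N_j^c}].$$
Then $V_0=0$. Summing the regularity bound over dyadic shells, and using $s\ne k$, gives $\varepsilon^sU_0\le C\varepsilon^{\min\{s,k\}}$ in both cases.

Let $\mathcal F_j$ be generated by the parameters and the first trajectory through layer $jm$. Let $w_j$ and $w_j'$ be the $s$- and $s'$-volume distortions of the next $m$ noiseless layers at $x_{jm}$. They do not depend on the second trajectory. Also $N_{j+1}=N_j\cap\{\rho_{jm}\le\eta\}$. Fubini's theorem and Lemma A.3 therefore give
$$\mathbb E[w_jU_{j+1}\mid\mathcal F_j]\le C_0U_j,\qquad \mathbb E[w_j'V_{j+1}\mid\mathcal F_j]\le C_0V_j+C_1\eta^{-s'}.$$
The second bound uses part (b) on $N_j^c\cap\{\rho_{jm}\le\eta\}$ and part (a) on $\{\rho_{jm}>\eta\}$.

Write $U_{j+1}^p=(w_jU_{j+1})^pw_j^{-p}$, and similarly for $V_{j+1}$. Conditional Hölder and (A.2) yield
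$$\mathbb EU_{j+1}^p\le e^{-pm(\Lambda(s)-\delta)}\,\mathbb EU_j^p,\qquad \mathbb EV_{j+1}^p\le e^{-pm(\Lambda(s')-\delta)}(\mathbb EV_j^p+C).$$
Iterating the second inequality gives
$$\mathbb EV_j^p\le C\sum_{i=1}^je^{-pim\delta}e^{-pim(\Lambda(s')-2\delta)}\le Ce^{-pjm\min\{0,\Lambda(s')-2\delta\}}.$$

Finally take $j=\lfloor L/m\rfloor$. If $x_L'\in Q(x_L,2\varepsilon)$, then $\rho_L\le(1+2\sqrt n)\varepsilon$. Split this event according to $N_j$, and apply Lemma A.3(a) to the remaining layers. We obtain
$$\mathbb E[M\mid\mathcal F_j]\le C(\varepsilon^sU_j+\varepsilon^{s'}V_j).$$
Conditional Jensen and subadditivity of $t\mapsto t^p$ finish the proof. $\square$

### A.4 Covering

Write $H(\ell,t)=\mathbb EH_t(\mu_\ell)$.

**Lemma A.5.** *For every $m$ there is an integrable random variable $R\ge0$ such that, for all $\ell$ and all $t,t'\in(0,1]$,*
$$
\begin{aligned}
H(\ell+m,t')\le{}&H(\ell,t)+\sum_i\Big(\log\frac t{t'}+m\lambda_i\Big)_++m\bar\omega_m\\
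&+n\log(4\sqrt n)+n\,\mathbb E\log\Big(1+R\,\frac{t^2+\nu}{t'}\Big).
\end{aligned}
$$

*Proof.* Fix one point of $K$ in each $t$-cell that meets $K$, and let $\bar x$ be the point in the cell of $x_\ell$. Let $F$ be the composition of the next $m$ noiseless layers and $J$ its Jacobian at $\bar x$. The first two derivatives of tanh are bounded, so
$$|x_{\ell+m}-F(\bar x)-J(x_\ell-\bar x)|\le R(t^2+\nu),\qquad R=C_m\prod_{i=\ell+1}^{\ell+m}(1+\|W_i\|)^2 .$$
Given $\bar x$ and the parameters, all possible $t'$-cells of $x_{\ell+m}$ lie in a box with half-sides
$$\sqrt n\,t\,a_i(J)+R(t^2+\nu)+\sqrt n\,t'.$$
By comparing volumes, their number is at most
$$(4\sqrt n)^n\Big(1+R\,\frac{t^2+\nu}{t'}\Big)^n\prod_i\max\{1,a_i(J)t/t'\}.$$
The logarithm of this number bounds the conditional entropy of the new cell. Apply the chain rule and take expectations. Lemma A.1 applies because $\bar x$ is independent of the parameters of the block. $\square$

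### A.5 Matching the bounds

Consider any sequence of triples $(\varepsilon,L,\mu)$ with $\varepsilon\to0$ and $L/r\to\tau\in[0,\infty]$. We allow $\tau=\infty$ only if $\lambda_1\ne0$. We treat two cases together:

- $\nu=0$ and $k\ge1$, with $d=d_k(\tau)$;
- $\nu=\varepsilon$ and $k\ge0$, with $d=\tilde d_k(\tau)$.

When $\lambda_1\ne0$, both functions extend continuously to $\tau=\infty$ with value $D$. By compactness, convergence along all such sequences gives the uniformity claimed in the theorems. Define
$$\iota_-=-\frac{\log M}r,\qquad \iota_+=-\frac{\log\mu_L(\varepsilon\text{-cell of }x_L)}r .$$
Then $0\le\iota_-\le\dim_\varepsilon\le\iota_+$ and $\mathbb E\iota_+=H(L,\varepsilon)/r$.

**Lower bound.** We show that $\mathbb E(d-\iota_-)_+\to0$. This is trivial if $d=0$, so fix $0<c<d$.

If $\tau<\infty$, then (5.1) and continuity let us choose $s,s',\delta$ so that both brackets in Proposition A.4, divided by $r$, have limits greater than $c$. If $\tau=\infty$, then $\lambda_1>0$ and $\Lambda>0$ on $(0,D)$. Take $s=1/2$, a noninteger $s'\in(c,D)$, and $2\delta<\min\{\Lambda(s),\Lambda(s')\}$. The two limits are then $\infty$ and $s'$.

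In either case $\mathbb P(\iota_-\le c)\le e^{pcr}\,\mathbb EM^p\to0$. Since $\iota_-\ge0$, the claim follows.

**Upper bound.** We show that $\limsup H(L,\varepsilon)/r\le d$.

Let $T\le L$ be integers with $T/r\to\theta\in(0,\infty)$. Fix $\beta>0$ and $\beta'\in(0,1)$, with $\beta<1$ in the noisy case. Divide the last $T$ layers into blocks of length $m$ or $m+1$. At layer $L-T+i$, use cells of side $\varepsilon^{\beta+(\beta'-\beta)i/T}$.

For fixed $m$, the ratios $t/t'$ across blocks stay bounded, so $(t^2+\nu)/t'\to0$ uniformly over blocks. Sum Lemma A.5 over the blocks. The main terms add up to $\sum_i((\beta'-\beta)r+T\lambda_i)_+$. The remaining terms add up to at most $T(\bar\omega_m+\bar\omega_{m+1}+n\log(4\sqrt n)/m+o(1))$.

Refining the last grid from side $\varepsilon^{\beta'}$ to side $\varepsilon$ costs at most $n(1-\beta')r+C$. Let $\varepsilon\to0$, then $m\to\infty$, then $\beta'\to1$. This gives
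$$\limsup\frac{H(L,\varepsilon)}r\le\limsup\frac{H(L-T,\varepsilon^\beta)}r+\sum_i(1-\beta+\theta\lambda_i)_+ . \tag{A.3}$$

For finite $0<\theta\le\tau$, take $T=\min\{L,\lfloor\theta r\rfloor\}$. The first term on the right is at most $n\beta$. Letting $\beta\to0$ gives the bound $S_n(\theta)$. The bound $S_n(0)=n$ is trivial. We have thus proved the bound $B(\tau)$, which settles $\tau=\infty$.

For $0<\tau<\infty$, also take $T=L$. By regularity, (A.3) gives the bound
$$k\beta+\sum_i(1-\beta+\tau\lambda_i)_+ .$$
By continuity, this holds for all $\beta\ge0$ without noise and all $\beta\in[0,1]$ with noise. We choose $\beta$ as follows.

- Without noise, $\beta=(1+\tau\lambda_k)_+$ gives $S_k(\tau)$.
- With noise, if $k\ge1$ and $\lambda_k\le0$, the same choice gives $\tilde S_k(\tau)$.
- With noise, if $k=0$ or $\lambda_k>0$, the choice $\beta=1$ gives $k+\tau\kappa=\tilde S_k(\tau)$.

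For $\tau=0$, Lemma A.5 with $m=1$ and $t=t'=\varepsilon$ gives $H(L,\varepsilon)\le kr+C(L+1)$, and here $d=k$.

**Proof of Theorem 5.1.** If $\iota_-\le X\le\iota_+$, the two bounds give
$$\mathbb E|X-d|\le\mathbb E\iota_+-d+2\,\mathbb E(d-\iota_-)_+\le o(1). \tag{A.4}$$
Take $X=\dim_\varepsilon$ for the first statement. For the second, note that $H_\varepsilon(\mu_L)/r$ is the conditional expectation of $\iota_+$ given the parameters. $\square$

**Proof of Theorem 5.3.** Fix the parameters and write $h$ for differential entropy. The density of $x_L$ at $x$ is
$$(2\varepsilon)^{-n}\,\mathbb P\big(F_L(x_{L-1})\in Q(x,\varepsilon)\big)\le(2\varepsilon)^{-n}\mu_L(Q(x,2\varepsilon)).$$
Also, a distribution on one $\varepsilon$-cell has differential entropy at most $-nr$. Hence
$$\mathbb E[\iota_-\mid\text{parameters}]\le\frac{h(x_L)}r+n\le\mathbb E[\iota_+\mid\text{parameters}].$$
By (A.4), $h(x_L)/r+n\to\tilde d_k(\tau)$ in $L^1$. The same argument applies uniformly to point-mass inputs, so $h(x_L\mid x_0)/r+n\to\tilde d_0(\tau)$ in $L^1$. Subtracting gives the formula for $I_L$.

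Suppose $\lambda_1>0$. Then $\tilde S_0(\tau)=\tau\kappa$ and $\tilde S_k(\tau)\ge1+\tau\kappa$, so the limit is positive exactly when $B(\tau)>\tau\kappa$. This holds for $\tau<D/\kappa$, because $B\ge D$. Moreover $D=S_n(\theta_*)\ge\theta_*\kappa$. Thus $\tau\ge D/\kappa$ implies $\tau\ge\theta_*$, and so $B(\tau)=D\le\tau\kappa$.

If $\lambda_1<0$, then $\tilde d_0=0$ and $\tilde d_k=S_k$, which is positive exactly when $\tau<1/|\lambda_1|$. $\square$

## B Proof of Corollary 5.2

The measure $\pi$ is $n$-regular, and $(F_1\circ\dots\circ F_L)_*\pi$ has the same law as $\mu_L$ with input $\pi$.

The lower bound is trivial if $D=0$. Otherwise take a noninteger $s=s'\in(0,D)$ and $2\delta<\Lambda(s)$. Proposition A.4 gives $\mathbb EM^p\le C\varepsilon^{ps}$ for all $L$.

Choose a continuous function $f$ between the indicators of $Q(0,\varepsilon)$ and $Q(0,2\varepsilon)$. The functional
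$$\mu\mapsto\int\Big(\int f(x'-x)\,d\mu(x')\Big)^pd\mu(x)$$
is bounded and weakly continuous on probability measures on $K$. Therefore
$$\mathbb E\int\mu_\infty(Q(x,\varepsilon))^p\,d\mu_\infty(x)\le C\varepsilon^{ps}.$$
Markov's inequality and Borel–Cantelli along $\varepsilon=2^{-j}$ show that the limit inferior in the corollary is at least $s$ almost everywhere. Let $s\uparrow D$.

For the upper bound, $\mathbb E\mu_\infty=\pi$ has a density. So for each $\varepsilon$, almost surely $\mu_\infty$ gives no mass to cell boundaries. By Theorem 5.1,
$$\mathbb E\int-\log\mu_\infty(Q(x,\varepsilon))\,d\mu_\infty(x)\le\mathbb EH_\varepsilon(\mu_\infty)=\lim_{L\to\infty}H(L,\varepsilon)=(D+o(1))r .$$
By Fatou's lemma, the limit inferior has mean at most $D$. It therefore equals $D$ almost everywhere. $\square$

## C Proof of Theorem 5.4

In this appendix, implied constants depend only on $\sigma_w$ and $\sigma_b$. The chain is noiseless and starts from $\pi$.

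**The stationary variance.** Let $q_\ell=\sigma_b^2+\sigma_w^2|x_\ell|^2/n$ and $\mathcal V(q)=\sigma_b^2+\sigma_w^2\mathbb E\tanh^2(\sqrt q\,g)$. Then $\mathbb E|q_{\ell+1}-\mathcal V(q_\ell)|=O(n^{-1/2})$. The variables $q_\ell$ lie in a fixed compact interval, so every subsequential limit of their law is invariant under $\mathcal V$.

The map $\mathcal V$ is continuous and increasing, and $\mathcal V(q)/q$ decreases strictly from $\infty$ to $0$. Thus $\mathcal V$ has a unique fixed point $q_*$, and every orbit converges to it. It follows that $q_\ell\to q_*$ in probability as $n\to\infty$.

**Reduction to one layer.** For a matrix $A$ with $k$ columns, write $v(A)=\det(A^{\mathsf T}A)^{1/2}$. We use the standard fact that a generic $k$-frame grows at rate $\Lambda(k)$ (compare [4]). Indeed, let $O$ be an independent, uniformly random orthonormal $k$-frame, and let $P$ hold the top $k$ right singular vectors of $J_m$. Then
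$$a_1\cdots a_k\,|\det(P^{\mathsf T}O)|\le v(J_mO)\le a_1\cdots a_k .$$
The number $\mathbb E\log|\det(P^{\mathsf T}O)|$ is finite and independent of $m$. Hence $\Lambda(k)=\lim_mm^{-1}\mathbb E\log v(J_mO)$.

As in [14, 21], we orthonormalize the frame after each layer. This writes $\log v(J_mO)$ as a sum of terms $\log v(\Delta WO')$. In each term, the frame $O'$ and the layer input $x$ are independent of $(W,b)$, and $\Delta=\operatorname{diag}(\operatorname{sech}^2z_i)$ with $z=Wx+b$.

Condition on $x$ and $O'$, and rotate the frame within its span so that its last $j=k-1$ vectors are orthogonal to $x$. Then $WO'=\sigma_wn^{-1/2}[g_1,G]$, where $g_1$ is standard Gaussian and $G$ is a standard Gaussian $n\times j$ matrix independent of $(g_1,z)$. We have
$$v(\Delta[g_1,G])=v(\Delta G)\operatorname{dist}(\Delta g_1,\operatorname{span}\Delta G).$$
This distance lies between $e^{-2\|z\|_\infty}\operatorname{dist}(g_1,\operatorname{span}G)$ and $|g_1|$. The variable $\operatorname{dist}(g_1,\operatorname{span}G)$ has a chi distribution with $n-j\ge1$ degrees of freedom. So the expected logarithm of the distance is $O(\log n)$ in absolute value.

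**The determinant.** Put $\xi_i=\operatorname{sech}^4z_i$, and let $e_j$ be their $j$th elementary symmetric polynomial. By Cauchy–Binet,
$$v(\Delta G)^2=\sum_{|S|=j}\Big(\prod_{i\in S}\xi_i\Big)\det(G_S)^2 .$$
Jensen's inequality over $G$ gives $\mathbb E_G\log v(\Delta G)^2\le\log(j!\,e_j)$. Jensen's inequality over $S$, with weights $\prod_{i\in S}\xi_i/e_j$, gives the lower bound $\log e_j+\mathbb E\log\det(G_S)^2$.

The variable $\det(G_S)^2$ is a product of chi-squared variables with $1,\dots,j$ degrees of freedom. The $i$th has expected logarithm at least $\log i-2/i$. The two bounds therefore differ by $O(\log n)$, and
$$\Lambda(k)=\tfrac12\,\mathbb E\log\big[j!\,(\sigma_w^2/n)^j\,e_j\big]+O(\log n). \tag{C.1}$$

For every $y>0$, we have $e_jy^j\le\prod_i(1+y\xi_i)$. By Newton's inequalities, $(e_j)$ is log-concave. So for some $y$, the term $e_jy^j$ is the largest of the $n+1$ terms in the expansion of this product. Thus
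$$\frac{\log e_j}n=\inf_{y>0}\Big[\frac1n\sum_i\log(1+y\xi_i)-\frac jn\log y\Big]+O\Big(\frac{\log n}n\Big).$$

Let $j/n\to\alpha\in(0,1)$. The bracket is convex in $\log y$. By the law of large numbers and the convergence of the variance, it converges pointwise in probability to $\mathbb E\log(1+y\xi)-\alpha\log y$. This limit has the unique minimizer $y(\alpha)$, so by convexity the infima converge in probability. They also converge in mean, since
$$-\frac4n\sum_i|z_i|\le\frac{\log e_j}n\le\log2 .$$
Stirling's formula in (C.1) now gives $\Lambda(\alpha n)/n\to\Psi(\alpha)$.

**Consequences.** Because $y(\alpha)$ is a minimizer,
$$\Psi'(\alpha)=\frac12\log\frac{\sigma_w^2\alpha}{y(\alpha)}=\frac12\log\mathbb E\frac{\sigma_w^2\xi}{1+y(\alpha)\xi}.$$
So $\Psi$ is strictly concave, with $\Psi(0+)=0$ and $\Psi'(0+)=\frac12\log\chi$. When concave functions converge to a differentiable limit, their slopes converge too. This gives the limit of $\lambda_{\lceil\alpha n\rceil}$.

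It remains to show that $\Psi$ is negative near $1$. Replacing $y(\alpha)$ by any fixed $y$ bounds $\Psi(\alpha)$ from above. Letting $\alpha\to1$ and then $y\to\infty$ gives
$$\limsup_{\alpha\to1}\Psi(\alpha)\le\tfrac12\big(\mathbb E\log\xi+\log\sigma_w^2-1\big).$$
The variable $\tanh(\sqrt{q_*}\,g)$ has differential entropy $\frac12\log(2\pi eq_*)+\frac12\mathbb E\log\xi$ and variance less than $q_*/\sigma_w^2$. Gaussians maximize entropy at a given variance, so $\mathbb E\log\xi<-\log\sigma_w^2$. The limit superior is therefore below $-1/2$.

If $\chi\le1$, then $\Psi<0$ on $(0,1)$, and so $D/n\to0$. If $\chi>1$, then $\Psi$ is positive before a unique zero $\alpha_*\in(0,1)$ and negative after it. Hence $\lambda_1>0$ for large $n$, and $D/n\to\alpha_*$. Finally, $\kappa=\max\Lambda$ and the maximum of $\Psi$ is interior, so concavity gives $\kappa/n\to\max\Psi$. $\square$
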